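# A data-dependent complexity formula for stochastic higher-order majorization-minimization on convex finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization-minimization methods for a finite sum $\frac1N\sum_i f_i(A_ix)$ store an upper model of each term and refresh a few models at a time. We ask how many refreshes are needed for given matrices $A_i$. We assume that the terms are convex, possibly nonsmooth, and that the gradient of each model error vanishes to order $p\ge1$ at the base point. The answer is governed by the value $\Gamma$ of a convex program with one linear matrix inequality. If the initial distance is at most $R$, a new randomized algorithm reaches expected error $O\big((\Gamma R)^{p+1}N^{-1}Q^{-(3p+1)/2}\big)$ with $Q\ge 6N$ expected refreshes. For every family of matrices, this is optimal up to a power of $\log N$ among randomized methods with feasible queries. The worst case here is over constraint sets and over the number of columns on which the matrices act. For terms with Lipschitz $p$th derivatives and a convex sum, we also determine, up to a logarithm, how the worst-case complexity depends on the overlap between terms. Finally, for $p\ge2$, methods that choose their indices in advance can need polynomially more refreshes.

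## 1. Introduction

Many problems in learning and distributed optimization have the form

$$\min_{x\in\mathcal X}\ f(x)=\frac1N\sum_{i=1}^N f_i(A_ix). \tag{1}$$

The matrix $A_i$ is known. It may hold the features of a sample, or select the variables of a subsystem. The function $f_i$ is accessed through local upper models, called surrogates. The SHOM algorithm of Lupu and Necoara [10] keeps one higher-order surrogate for each term, refreshes a uniformly sampled batch of them, and minimizes their sum. Its surrogates need not come from Taylor expansions, so it also covers nonsmooth terms.

This framework raises a basic question. For a given set of data, how many surrogates must be computed, and which ones should be refreshed?

**Related work.** SHOM extends the first-order method MISO [11] and the stochastic cubic Newton method [8]. For a single convex function with Lipschitz $p$th derivative, the optimal rate is $k^{-(3p+1)/2}$ [2, 3, 7, 12]. First-order finite sums are well understood [1, 17], also under similarity assumptions [9].

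Sharp higher-order results are recent. For a convex sum with mean-square Lipschitz Hessians, Tsedenov and Kovalev [16] use $O(N\log N+N^{6/7}\epsilon^{-2/7})$ oracle calls. For convex terms with Lipschitz Hessians, Zhang, Chen, Li and Zhang [20] use $\tilde O(N+N^{5/7}\epsilon^{-2/7})$ calls. Both papers give nearly matching lower bounds for restricted classes of methods. Nonconvex sums are treated in [18]. These results concern derivative oracles and summarize the data by one smoothness constant.

Structure has been exploited in other ways: matrix inequalities for first-order sampling [14], separate call counts for terms with different constants [6], and adaptive selection of terms in cutting-plane methods [5]. We know of no published higher-order bound that is nearly tight for each given family of matrices.

**Contributions.** Suppose that $\|A_i\|_{\rm op}=1$, and that the gradient error of the $i$th surrogate at distance $r$ from its base point is at most $L_ir^p$. Define

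$$\Gamma=\min\Big\{\sum_{i=1}^N L_i^{\frac1{p+1}}\,w_i^{-\frac p{2p+2}}\ :\ w_i>0,\ \ \sum_{i=1}^N w_iA_i^TA_i\preceq I\Big\}. \tag{2}$$

1. *A formula for the complexity* (Theorems 4.3 and 5.2). For convex terms and initial distance at most $R$, the best worst-case error after $Q\ge6N$ expected calls is
$$\frac{(\Gamma R)^{p+1}}{N\,Q^{(3p+1)/2}},$$
up to a factor $C_p(1+\ln N)^{3(p+1)/2}$. This holds for every family $(A_i,L_i)$, and the upper bound has no logarithm. The lower bound lets the $A_i$ act on matrices with very many columns and restricts queries to a suitable feasible polytope.

2. *The role of overlap* (Corollary 4.4 and Theorem 5.3). Let $L_i=L$ and $\rho=\|\sum_iA_i^TA_i\|_{\rm op}$, and assume only that $f$ is convex, as in [10]. Then
$$O\Big(N+(N^2\rho)^{\frac p{3p+1}}\big(LR^{p+1}/\epsilon\big)^{\frac2{3p+1}}\Big)$$
expected calls suffice. In the worst case over data of overlap $\rho$, this rate is optimal up to a logarithm, even for Taylor surrogates.

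3. *Adaptive sampling is necessary* (Theorem 5.4). For $\rho\le2$, the factor above is $N^{2p/(3p+1)}$. Methods whose indices do not depend on the oracle's answers need $N^{(3p-1)/(3p+1)}$ in the worst case.

For $p=2$, our factor is $N^{4/7}\rho^{2/7}$. The bound of [16], applied with the mean-square constant $L\sqrt{\rho/N}$, gives $N^{5/7}\rho^{1/7}$, which is larger by $(N/\rho)^{1/7}$. For convex terms with Lipschitz Hessians, we improve on [20] when $\rho\ll\sqrt N$, while [20] is better when $\rho\gg\sqrt N$.

All our bounds count oracle calls. As in SHOM, each iteration solves a subproblem built from the stored surrogates, and we do not count its cost.

**Content.** Section 2 studies the program (2), and Section 3 presents the algorithm. Section 4 proves its convergence, and Section 5 proves the lower bounds.

## 2. Notations and generalities

The order $p\ge1$ is an integer, and $c_p,C_p$ denote positive constants that depend only on $p$. The variable $x$ lies in $\mathbb R^{d\times\ell}$. The case $\ell=1$ is the usual one, and $\ell>1$ covers models with several outputs. We write $\|\cdot\|$ for the Frobenius norm and $r_+=\max\{r,0\}$.

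The matrices $A_i\in\mathbb R^{d_i\times d}$ are scaled to have operator norm one, and $L_i>0$.

**Definition 2.1.** A pair $(w,\pi)$ of positive vectors is *admissible* if $\sum_iw_iA_i^TA_i\preceq I$ and $\sum_i\pi_i=1$. Its *cost* is
$$\Lambda=\max_i\ L_i\,w_i^{-p/2}\,\pi_i^{-(p+1)}.$$

The primal solution of (2) will tune the algorithm, and the dual solution will define the hard instance.

**Lemma 2.2.** *The minimum in (2) is attained at some $w$. Put $\pi_i=L_i^{1/(p+1)}w_i^{-p/(2p+2)}/\Gamma$. Then $(w,\pi)$ is admissible, with cost $\Gamma^{p+1}$. Moreover, there is $V\in\mathbb R^{d\times d}$ with $\|V\|=1$ such that $\sigma_i=\|A_iV\|$ satisfies*
$$\sigma_i^2\ge\pi_i,\qquad L_i\sigma_i^p=\Gamma^{p+1}\pi_i^{(3p+2)/2}\qquad\text{for all } i. \tag{3}$$

*Proof.* Feasible weights satisfy $w_i\le1$, and the objective tends to infinity when some $w_i\to0$. Hence the minimum is attained. By definition, $L_iw_i^{-p/2}=(\Gamma\pi_i)^{p+1}$, which gives the cost.

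The program is convex and strictly feasible, so it has a multiplier $Z\succeq0$. With $\beta=p/(2p+2)$, the optimality conditions read
$$w_i\operatorname{tr}(ZA_i^TA_i)=\beta\Gamma\pi_i,\qquad \operatorname{tr}Z=\sum_iw_i\operatorname{tr}(ZA_i^TA_i).$$
Thus $\operatorname{tr}Z=\beta\Gamma$. The matrix $V=(Z/(\beta\Gamma))^{1/2}$ has norm one and gives $\sigma_i^2=\pi_i/w_i$. Both relations in (3) follow. ∎

**Example 2.3** (*overlap*). Let $L_i=L$, and call $\rho=\|\sum_iA_i^TA_i\|_{\rm op}\in[1,N]$ the overlap. The pair $w_i=1/\rho$, $\pi_i=1/N$ is admissible, with cost $LN^{p+1}\rho^{p/2}$. If the $A_i$ select coordinates, $\rho$ is the largest number of terms that share a coordinate. If they are unit feature vectors in isotropic position, $\rho=N/d$.

**Example 2.4** (*clusters*). Let $L_i=L$, and split the terms into groups of sizes $N_g$. Suppose each group selects its own block of coordinates. Then $\Gamma=L^{1/(p+1)}\sum_gN_g^{(3p+2)/(2p+2)}$, whereas $\rho=\max_gN_g$. So $\Gamma$ carries more information than the overlap.

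## 3. An accelerated stochastic higher-order majorization-minimization algorithm

In (1), the functions $f_i$ are finite and continuous, and $\mathcal X$ is compact and convex. We are given $x_0\in\mathcal X$ and $R>0$ with $\|x_0-x^*\|\le R$ for some minimizer $x^*$. A closed unbounded set can first be intersected with this ball. We write $f^*=f(x^*)$.

**Definition 3.1.** A function $g_i(\cdot\,;y_0)$ is a *surrogate of order $p$ and accuracy $L_i$* for $f_i$ at $y_0$ if its error $h_i(\cdot\,;y_0)=g_i(\cdot\,;y_0)-f_i$ has the following properties:

1. it is nonnegative on $A_i\mathcal X$ and vanishes at $y_0$;
2. it is differentiable, and $\|\nabla h_i(y;y_0)\|\le L_i\|y-y_0\|^p$ for all $y$.

An *oracle call* chooses an index $i$ and a point $y_0\in A_i\mathcal X$, and receives such a function.

**Example 3.2.** In [10], the error has an $L_p^{h_i}$-Lipschitz $p$th derivative, and its derivatives of orders $0,\dots,p$ vanish at the base point. Taylor's formula then gives property 2 with $L_i=L_p^{h_i}/p!$. So Definition 3.1 covers regularized Taylor models, composite models that keep a nonsmooth term exactly, and higher-order proximal models.

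We use one elementary observation. The difference $g_i(\cdot\,;y_0)-g_i(\cdot\,;y)$ is differentiable, and its gradient at $y$ equals $\nabla h_i(y;y_0)$. Refreshing a surrogate therefore reveals the gradient error of the old one, even if $f_i$ is nonsmooth.

Fix $Q>0$ and an admissible pair $(w,\pi)$ of cost $\Lambda$. Define
$$K_i=\lceil Q\pi_i\rceil,\qquad \langle x,y\rangle_i=\frac{Qw_i}{R^2}\langle A_ix,A_iy\rangle,\qquad \|x\|_i^2=\langle x,x\rangle_i,$$
$$G=\frac{(p+1)^{p+1}\Lambda R^p}{Q^{(3p+2)/2}},\qquad \lambda=\frac{2G\sqrt Q}{R},\qquad \kappa=\frac{2GR}{\sqrt Q}.$$

The algorithm runs a clock $t\in[0,1]$. It stores a weighted sum $s$ of its past iterates, an auxiliary point $u$, and a center $v_i\in\mathcal X$ for each term.

Term $i$ divides $[0,1]$ into $K_i$ cells, with endpoints $t_j^i=(j/K_i)^{p+1}$. To *open* its $j$th cell, it sets
$$a_i=t^i_j-t^i_{j-1},\qquad \theta_i=a_i/t_j^i,\qquad Y_i(y)=A_i(s+a_iy)/t_j^i,$$
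with $s$ frozen at its current value, and calls the oracle at $Y_i(v_i)$.

> **ASHOM algorithm**
>
> Set $t=0$, $s=0$ and $u=v_1=\dots=v_N=x_0$. Open the first cell of every term. While $t<1$ do:
>
> 1. Put $\tau=(\sum_i1/a_i)^{-1}$. Compute a minimizer $z$ over $y\in\mathcal X$ of
> $$\sum_{i=1}^N\Big[\frac{g_i(Y_i(y);Y_i(v_i))}{\theta_i}+\frac\kappa{a_i}\Big(\frac{\|y-v_i\|_i^2}2+\frac{\|y-v_i\|_i^{2p}}{2p}\Big)\Big]+\frac\lambda{2\tau}\|y-u\|^2. \tag{4}$$
> 2. Put $\Delta_i=\|z-v_i\|_i$ and $\nu_i=(1+\Delta_i^{2p-2})/a_i$, with $0^0=1$. Let $\eta$ be the smaller of $1/\sum_i\nu_i$ and the time left until the next cell ends.
> 3. Set $u\leftarrow u+\frac\eta\tau(z-u)$. Select at most one index, taking $i$ with probability $\eta\nu_i$. If $i$ is selected, call the oracle at $Y_i(z)$ and compute
> $$e_i=A_i^T\nabla h_i(Y_i(z);Y_i(v_i)). \tag{5}$$
> Then set $u\leftarrow u+e_i/(\lambda\nu_i)$ and $v_i\leftarrow z$, and store the new surrogate.
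> 4. Set $s\leftarrow s+\eta z$ and $t\leftarrow t+\eta$. If $t<1$, every term whose cell ends at $t$ opens its next cell.
>
> Return $\bar x=s$.

Since $s\in t\mathcal X$ throughout, every $Y_i$ maps $\mathcal X$ into $A_i\mathcal X$, and $\bar x\in\mathcal X$. Subproblem (4) is strongly convex when the surrogates are convex.

The number $\Delta_i$ measures how stale the $i$th surrogate is, and computing it needs no oracle call. For $p\ge2$, stale surrogates are refreshed more often. The penalty in (4) is chosen so that its gradient matches the sampling rate $\nu_i$. It then controls both the variance and the number of refreshes.

Several ingredients have precedents. The contractions $Y_i$ come from Doikov and Nesterov [4], and separate time grids for different blocks appear in [19]. An implicit step followed by a sampled correction is used in [20]. Shortening a step instead of searching for its length follows [3].

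## 4. Convex convergence analysis

Throughout this section, one of the following conditions holds.

- **(C1)** Every $f_i$ is convex.
- **(C2)** The function $f$ is convex on $\mathcal X$, and $\pi_i=1/N$ for all $i$.

For a given iteration, put $\Phi(y)=\sum_i\theta_i^{-1}f_i(Y_i(y))$. This function is convex on $\mathcal X$. Indeed, under (C2) all terms have the same cells, so $\Phi$ is a positive multiple of $f$ composed with an affine map of $\mathcal X$ into itself.

Our Lyapunov function is
$$\mathcal W=\frac\lambda2\|u-x^*\|^2+\frac\kappa2\sum_{i=1}^N\|v_i-x^*\|_i^2 .$$
A superscript $+$ marks values after the iteration, and $\mathbb E_+$ is the expectation over the selection in Step 3.

**Lemma 4.1.** *Every iteration satisfies*
$$\mathbb E_+[\mathcal W^+]+\eta\big(\Phi(z)-\Phi(x^*)\big)+\frac\kappa4\,\eta\sum_i\nu_i\Delta_i^2\le\mathcal W .$$

*Proof.* Define $e_i$ by (5) for all $i$, using the centers at the start of the iteration. In the $j$th cell, $a_i\le(p+1)j^p/K_i^{p+1}$. Hence
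$$a_i\theta_i^p=\frac{a_i^{p+1}}{(t_j^i)^p}\le\Big(\frac{p+1}{K_i}\Big)^{p+1}.$$
Since $Y_i(z)-Y_i(v_i)=\theta_iA_i(z-v_i)$, Definitions 2.1 and 3.1 give
$$a_i\|e_i\|\le L_i\Big(\frac{p+1}{Q\pi_i}\Big)^{p+1}\Big(\frac{R\Delta_i}{\sqrt{Qw_i}}\Big)^p\le G\Delta_i^p .$$
As $\Delta_i^{2p}/a_i\le\nu_i\Delta_i^2$, it follows that
$$\sum_ia_i\|e_i\|^2\le G^2\sum_i\nu_i\Delta_i^2. \tag{6}$$

The objective in (4) is the sum of the convex function $\Phi$ and a differentiable function. Optimality of $z$, tested in the direction of $x^*$, gives
$$\Phi(z)-\Phi(x^*)+\Big\langle\sum_ie_i+\frac\lambda\tau(z-u),\,z-x^*\Big\rangle+\kappa\sum_i\nu_i\langle z-v_i,z-x^*\rangle_i\le0. \tag{7}$$
We multiply (7) by $\eta$ and rewrite its last two terms.

The center $v_i$ is replaced by $z$ with probability $\eta\nu_i$. Therefore
$$2\eta\nu_i\langle z-v_i,z-x^*\rangle_i=\eta\nu_i\Delta_i^2+\mathbb E_+\|v_i^+-x^*\|_i^2-\|v_i-x^*\|_i^2. \tag{8}$$

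Next write $u^+=u+\beta(z-u)+\xi$, where $\beta=\eta/\tau$ and $\xi$ is the random correction. We have $0<\beta\le1$ because $\nu_i\ge1/a_i$. The mean of $\xi$ is $\bar\xi=\frac\eta\lambda\sum_ie_i$. Thus $\eta$ times the first inner product in (7) equals
$$\lambda\,\mathbb E_+\langle u^+-u,z-x^*\rangle=\frac\lambda2\,\mathbb E_+\big[\|u^+-x^*\|^2-\|u-x^*\|^2+\|u-z\|^2-\|u^+-z\|^2\big]. \tag{9}$$

Since $u^+-z=(1-\beta)(u-z)+\xi$, convexity of the squared norm gives
$$\mathbb E_+\|u^+-z\|^2\le(1-\beta)\|u-z\|^2+\|\bar\xi\|^2/\beta+\mathbb E_+\|\xi\|^2 .$$
By the Cauchy–Schwarz inequality and by $\nu_i\ge1/a_i$, respectively, both
$$\frac{\|\bar\xi\|^2}\beta=\frac{\eta\tau}{\lambda^2}\Big\|\sum_ie_i\Big\|^2\qquad\text{and}\qquad \mathbb E_+\|\xi\|^2=\frac\eta{\lambda^2}\sum_i\frac{\|e_i\|^2}{\nu_i}$$
are at most $\eta\lambda^{-2}\sum_ia_i\|e_i\|^2$. Using (6) and $G^2/\lambda=\kappa/4$, we see that (9) is at least
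$$\frac\lambda2\big(\mathbb E_+\|u^+-x^*\|^2-\|u-x^*\|^2\big)-\frac\kappa4\,\eta\sum_i\nu_i\Delta_i^2 .$$
Substituting this bound and (8) into (7) proves the lemma. ∎

Different terms use different contractions. The next lemma shows that their contributions still telescope to the same output point. We now index iterations by $k$.

**Lemma 4.2.** *The number of iterations has a deterministic bound, and every run satisfies*
$$\sum_k\eta_k\big(\Phi_k(z_k)-\Phi_k(x^*)\big)\ge N\big(f(\bar x)-f^*\big).$$

*Proof.* The rates $\nu_i$ are bounded because $\mathcal X$ is compact. So each iteration either ends a cell or advances the clock by at least a fixed amount. This proves the first claim.

Assume (C1), fix $i$, and write $t_j=t_j^i$ and $F=f_i\circ A_i$. Let $x_j$ be the value of $s/t$ at time $t_j$, for $j\ge1$. The steps $\eta_k$ in the $j$th cell sum to $a_i$. The corresponding weighted mean of the points $Y_i(z_k)$ is $A_ix_j$. Also,
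$$Y_i(x^*)=A_i(t_{j-1}x_{j-1}+a_ix^*)/t_j .$$
Applying Jensen's inequality twice, and using $a_i/\theta_i=t_j$, we get
$$\sum_{k\text{ in cell }j}\frac{\eta_k}{\theta_i}\big(f_i(Y_i(z_k))-f_i(Y_i(x^*))\big)\ge t_jF(x_j)-t_{j-1}F(x_{j-1})-a_iF(x^*).$$
The right-hand sides sum over $j$ to $F(\bar x)-F(x^*)$. It remains to sum over $i$.

Under (C2), apply the same argument once, to $F=Nf$ on the common grid. ∎

**Theorem 4.3.** *Under (C1) or (C2), the output of ASHOM satisfies*
$$\mathbb E[f(\bar x)]-f^*\le\frac{2(p+1)^{p+1}\Lambda R^{p+1}}{N\,Q^{(3p+1)/2}}. \tag{10}$$
*The expected numbers of oracle calls and of iterations are at most $7Q+3N$. Under (C1), one can take $\Lambda=\Gamma^{p+1}$.*

*Proof.* Admissibility gives $\sum_i\|x_0-x^*\|_i^2\le Q$. So initially $\mathcal W\le\frac12(\lambda R^2+\kappa Q)=\kappa Q$. Summing Lemma 4.1 over the iterations and applying Lemma 4.2 yields
$$N\big(\mathbb E[f(\bar x)]-f^*\big)+\frac\kappa4\,\mathbb E\sum_{k,i}\eta_k\nu_{k,i}\Delta_{k,i}^2\le\kappa Q .$$
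Both terms on the left are nonnegative. The bound on the first is (10). The bound on the second gives $\mathbb E\sum_{k,i}\eta_k\nu_{k,i}\Delta_{k,i}^2\le4Q$.

Considering $\Delta_i\le1$ and $\Delta_i>1$ separately shows that $\nu_i\le2/a_i+\nu_i\Delta_i^2$. Moreover, $\sum_k\eta_k/a_{k,i}=K_i$. Hence the expected number of calls in Step 3 is
$$\mathbb E\sum_{k,i}\eta_k\nu_{k,i}\le2\sum_iK_i+4Q .$$
Opening cells takes $\sum_iK_i\le Q+N$ further calls, for a total of at most $7Q+3N$.

Every iteration except possibly the last makes a call, and so does the initialization. This bounds the number of iterations. The last claim follows from Lemma 2.2. ∎

Example 2.3 now gives the following bound.

**Corollary 4.4.** *If $f$ is convex, $L_i=L$ and the overlap is $\rho$, then expected error $\epsilon$ is reached with an expected number of calls at most*
$$3N+C_p\,(N^2\rho)^{\frac p{3p+1}}\big(LR^{p+1}/\epsilon\big)^{\frac2{3p+1}} .$$

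## 5. Lower complexity bounds

A *method* knows $\mathcal X$, $x_0$, $R$ and the data $(A_i,L_i)$. It may use randomness and unlimited computation. Its queries are pairs $(i,x)$ with $x\in\mathcal X$, answered at $A_ix$, and its output lies in $\mathcal X$. It has *budget* $Q$ if its expected number of calls is at most $Q$ on every instance. We construct random instances, so our bounds also hold in the worst case.

### 5.1. Chains of secrets

All three constructions are chains whose links become visible one at a time, as in [17]. Here each link carries a secret that is divided among the terms.

Let $(P_j,S_j)$, $j=1,\dots,T$, be independent random pairs. The *secret* $P_j$ lies in a finite set $\mathcal P$, and $S_j=(S_{j,i})_i$ assigns a *share* to each term. Put $\omega_j=(P_1,\dots,P_j)$, with $\omega_0$ the empty word.

For a probability distribution $q$ on $\mathcal P^T$ and a word $\omega$, let $q(\omega)$ be the mass of the sequences that begin with $\omega$. Thus
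$$1=q(\omega_0)\ge q(\omega_1)\ge\dots\ge q(\omega_T).$$
Our feasible sets are linear images of the simplex of all such $q$. We fix a measurable choice of preimages and regard queries as pairs $(i,q)$. The output counts as one more query, repeated if necessary.

**Lemma 5.1.** *Let $0<\delta<1$, and let $0=k_0<k_1<\dots<k_T$ be integers. Assume the following for every $j$.*

1. *The answer to a query $(i,q)$ with $q(\omega_j)\le\delta$ is determined by the query, by $(P_l,S_l)_{l<j}$ and by $S_{j,i}$.*
2. *No rule that adaptively inspects fewer than $k_j-k_{j-1}$ shares of $P_j$ guesses $P_j$ with probability above $\varepsilon_0$.*

*If $k_T\varepsilon_0/\delta\le1/4$, then with probability at least $3/4$ the first $k_T$ queries all satisfy $q(\omega_T)\le\delta$.*

*If the indices $i_k$ are fixed in advance, condition 2 is needed only for the shares $S_{j,i_k}$ with $k_{j-1}<k<k_j$.*

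*Proof.* Call $(k_{j-1},k_j]$ the $j$th block. Simulate the method, answering each query in block $j$ by the rule in condition 1, extended arbitrarily to all queries. The simulation agrees with the true run up to and including the first query that has $q(\omega_j)>\delta$ in its block $j$.

A simulated query in block $j$ depends only on data independent of $(P_j,S_j)$ and on the shares inspected earlier in that block. It determines the list of all $P$ with $q(\omega_{j-1},P)>\delta$. This list has at most $1/\delta$ elements. Guessing a random element of it shows that it contains $P_j$ with probability at most $\varepsilon_0/\delta$. A union bound over the $k_T$ queries finishes the proof. ∎

If the method has budget $Q$ and $k_T\ge4Q$, then by Markov's inequality it makes fewer than $k_T$ calls with probability at least $3/4$. Under the hypotheses of the lemma, we conclude that
$$\mathbb P\big(\text{the output satisfies } q(\omega_T)\le\delta\big)\ge\tfrac12. \tag{11}$$

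### 5.2. Near-optimality for every family of matrices

Fix $p$, $R$ and the data $(A_i,L_i)$. Given $\ell$, $\mathcal X$ and $x_0$, consider all instances with convex terms, oracles as in Definition 3.1, and $\|x_0-x^*\|\le R$. Take the smallest worst-case expected error over methods with budget $Q$. Let $\mathcal E(Q)$ be the supremum of this quantity over $\ell$, $\mathcal X$ and $x_0$.

Order the probabilities of Lemma 2.2 so that $\pi_1\ge\dots\ge\pi_N$, and put $\gamma=\max_nn\pi_n$. Since $1=\sum_n\pi_n\le\gamma\sum_n1/n$, we have
$$(1+\ln N)^{-1}\le\gamma\le1 .$$

**Theorem 5.2.** *For every family $(A_i,L_i)$ and every $Q\ge6N$,*
$$c_p\,\gamma^{3(p+1)/2}\,\frac{(\Gamma R)^{p+1}}{N\,Q^{(3p+1)/2}}\ \le\ \mathcal E(Q)\ \le\ C_p\,\frac{(\Gamma R)^{p+1}}{N\,Q^{(3p+1)/2}} .$$

*Proof.* The upper bound is Theorem 4.3 with parameter $Q/14$.

For the lower bound, choose $n$ with $n\pi_n=\gamma$ and write $\bar\pi=\pi_n$. Terms with $i>n$ are zero and have zero surrogates. Set
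$$m=\lceil n/2\rceil,\qquad T=\lceil4Q/m\rceil\le9Q/n,\qquad \delta=\frac1{26T},\qquad \alpha=\frac R{2\sqrt T}.$$

*Secrets.* We use Shamir's scheme [15]. Let $\mathbb F$ be a prime field with more than $\max\{n,4mT/\delta\}$ elements. Let $\mathcal P$ be the set of polynomials over $\mathbb F$ of degree less than $m$. Draw the $P_j$ independently and uniformly, and put $S_{j,i}=P_j(i)$ for $i\le n$.

Given fewer than $m$ shares, $P_j$ is uniform on at least $|\mathbb F|$ polynomials. So condition 2 of Lemma 5.1 holds with $k_j=jm$ and $\varepsilon_0=1/|\mathbb F|$. Note also that two distinct polynomials differ at more than $n/2$ of the points $1,\dots,n$.

*Feasible set.* For a word $\omega$ of length less than $T$, an index $i\le n$ and $c\in\mathbb F$, put
$$q[\omega,i,c]=\sum_{P:\,P(i)=c}q(\omega,P).$$
Take $V$ from Lemma 2.2, and unit vectors $b_i$ with $\|A_ib_i\|=1$. Form a matrix $X(q)$ by placing the following side by side:

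- the block $\alpha\,q(\omega)V$, for each such $\omega$;
- the column $\alpha\sqrt{\bar\pi}\,q[\omega,i,c]\,b_i$, for each triple $(\omega,i,c)$.

Let $\mathcal X$ be the polytope of all $X(q)$. We have $\|X(q)\|^2\le\alpha^2T(1+n\bar\pi)\le R^2/2$, and any two of these matrices have a nonnegative inner product. Hence $\mathcal X$ has diameter at most $R$.

*Terms.* Fix $i\le n$, and split the argument $y$ of $f_i$ into the same groups of columns. Define the linear forms
$$r_\omega(y)=\frac{\langle y_\omega,A_iV\rangle}{\alpha\sigma_i^2},\qquad \zeta_{\omega,c}(y)=\frac{\langle y_{\omega,i,c},A_ib_i\rangle}{\alpha\sqrt{\bar\pi}} .$$
At $y=A_iX(q)$, they equal $q(\omega)$ and $q[\omega,i,c]$. They are mutually orthogonal, with norms $1/(\alpha\sigma_i)$ and $1/(\alpha\sqrt{\bar\pi})$. By (3), the first norm is at most the second.

Let $\varphi$ be the convolution of $(r-3\delta)_+$ with a smooth symmetric density supported in $[-\delta,\delta]$. Then $\varphi$ is convex and vanishes on $(-\infty,2\delta]$. It also satisfies $0\le\varphi'\le1$ and $\varphi(r)\ge r-3\delta$.

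Let $\chi_{\omega,c}=1$ if $(\omega,c)=(\omega_{j-1},P_j(i))$ for some $j$, and let $\chi_{\omega,c}=0$ otherwise. Define
$$f_i(y)=H\sum_{\omega,c}\varphi\Big(\chi_{\omega,c}\,\varphi(r_\omega(y))-\zeta_{\omega,c}(y)\Big),\qquad H=\tfrac13\,\alpha^{p+1}\delta^p\,\Gamma^{p+1}\bar\pi^{3(p+1)/2}.$$
This function is convex, since $\varphi$ is convex and nondecreasing. It is nonnegative, and it vanishes at $A_iX(q)$ when $q$ is the point mass at $\omega_T$. Thus $f^*=0$.

*Oracle.* Given $y_0$, obtain $\tilde f_i$ from $f_i$ by setting $\chi_{\omega,c}=0$ whenever $r_\omega(y_0)\le\delta$. The oracle returns
$$g_i(y;y_0)=\tilde f_i(y)+\frac{L_i}{2(p+1)}\|y-y_0\|^{p+1}.$$
If $q(\omega_j)\le\delta$, only the words $\omega_0,\dots,\omega_{j-1}$ can keep a nonzero coefficient. So condition 1 of Lemma 5.1 holds.

To check Definition 3.1, put $D=f_i-\tilde f_i$. It is a sum of terms
$$H\big[\varphi(\varphi(r_\omega)-\zeta_{\omega,c})-\varphi(-\zeta_{\omega,c})\big]$$
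with distinct words $\omega$, each satisfying $r_\omega(y_0)\le\delta$. Such a term vanishes together with its gradient wherever $r_\omega\le2\delta$. Elsewhere, its two partial derivatives have absolute value at most $H$.

Suppose that exactly $k$ of these terms have $r_\omega(y)>2\delta$. Orthogonality gives
$$\|\nabla D(y)\|\le\frac{H\sqrt{2k}}{\alpha\sqrt{\bar\pi}},\qquad \|y-y_0\|\ge\sqrt k\,\alpha\sigma_i\delta .$$
By (3) and $\pi_i\ge\bar\pi$,
$$\|\nabla D(y)\|\le\frac{\sqrt{2k}}3L_i(\alpha\sigma_i\delta)^p\le\frac{L_i}2\|y-y_0\|^p .$$
Since $D(y_0)=0$, integration gives $D(y)\le\frac{L_i}{2(p+1)}\|y-y_0\|^{p+1}$. Hence the error of $g_i$ is nonnegative, vanishes at $y_0$, and has gradient norm at most $L_i\|y-y_0\|^p$.

*Error of the output.* Every wrong polynomial differs from $P_j$ at more than $n/2$ indices. Therefore
$$\sum_{i\le n}\big(q(\omega_{j-1})-q[\omega_{j-1},i,P_j(i)]\big)\ge\frac n2\big(q(\omega_{j-1})-q(\omega_j)\big).$$
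Also, $\varphi(\varphi(r)-\zeta)\ge r-\zeta-6\delta$. If $q(\omega_T)\le\delta$, summing over $j$ gives
$$Nf(X(q))\ge Hn\Big(\frac{1-\delta}2-6T\delta\Big)\ge\frac{Hn}4 .$$
By (11), the expected error is at least $Hn/(8N)$. Substituting $H$, $\alpha$, $\delta$ and $T\le9Q/n$ bounds this below by
$$c_p\,(n\bar\pi)^{3(p+1)/2}\,\frac{(\Gamma R)^{p+1}}{N\,Q^{(3p+1)/2}} .\qquad ∎$$

**Remark 1.** When the optimal $\pi$ is uniform, $\gamma=1$ and the two bounds agree up to a constant. Note that the theorem is stated in terms of the accuracies of Definition 3.1. The errors in its proof do have Lipschitz $p$th derivatives, but the Lipschitz constants may be much larger than $L_i$. The next two theorems are stated in terms of Lipschitz constants.

### 5.3. Near-optimality for Taylor surrogates

From now on, each $f_i$ has an $L$-Lipschitz $p$th derivative, and a call returns its derivatives of orders $0,\dots,p$. These determine a regularized Taylor surrogate of accuracy $2L/p!$, so Corollary 4.4 applies.

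We use the following fact. The function $x\mapsto\frac1{(p+1)!}\sum_lc_l(x_l-r)_+^{p+1}$, with $|c_l|\le1$, has a $1$-Lipschitz $p$th derivative. Indeed, $\sum_l|x_l-y_l||h_l|^p\le\|x-y\|$ whenever $\|h\|\le1$.

**Theorem 5.3.** *Let $1\le\rho\le N$ be an integer and let $Q\ge N$. There exist coordinate selections $A_i$ of overlap at most $\rho$, a polytope $\mathcal X$ of diameter at most $R$, and a random instance with convex $f$, such that every method with budget $Q$ has expected error at least*
$$c_p\,\frac{LR^{p+1}N^p\rho^{p/2}}{(Q\ln 2Q)^{(3p+1)/2}} .$$

*Proof.* Form $B=\lfloor N/\rho\rfloor$ groups of $\rho$ terms. Each group has its own block of variables and an independent copy of the construction below. Each remaining term is zero and selects a private coordinate that is fixed on $\mathcal X$.

*Secrets.* We hide information in nearly balanced signs, in the spirit of [13]. Each secret is uniform in $\{0,1\}^M$, with $M$ chosen below.

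If $\rho\ge16$, put $b=\lfloor\sqrt\rho/4\rfloor$, $n=16b^2$ and $m=n/4$. For each position $k\le M$ and value $c\in\{0,1\}$, draw a sign vector $(S_{j,i}(k,c))_{i\le n}$ independently and uniformly, subject to
$$\sum_{i\le n}S_{j,i}(k,c)=\begin{cases}0,&\text{if bit }k\text{ of }P_j\text{ equals }c,\\ 2b,&\text{otherwise.}\end{cases} \tag{12}$$

Given the secret, the shares are exchangeable. So choosing them adaptively does not change their law. Compare at most $m$ draws without replacement from the two populations in (12). In the balanced one, the conditional probability of a plus sign always lies in $[1/3,2/3]$. In the other, it is larger by at most $4b/(3n)$.

Bounding each conditional relative entropy by the $\chi^2$ divergence, the total is at most
$$m\cdot\frac92\Big(\frac{4b}{3n}\Big)^2=\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$. Each bit affects two sign vectors, so it can be guessed with probability at most $3/4$. Different bits, together with their sign vectors, are independent. Thus condition 2 of Lemma 5.1 holds with $k_j=jm$ and $\varepsilon_0=(3/4)^M$.

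If $\rho<16$, put $n=m=1$ and $b=1/2$, and let (12) define the single share. Condition 2 again holds, since no share may be inspected. In both cases, $n\le\rho$, $m\ge\rho/16$ and $2b\ge\sqrt\rho/4$.

*Instance.* Set
$$T=\Big\lceil\frac{8Q}{Bm}\Big\rceil=O(Q/N),\qquad J=TM,\qquad \delta=\frac1{4J},\qquad \alpha=\frac R{\sqrt{2BJ}} .$$
Choose $M=O(\ln2Q)$ so that $mT\varepsilon_0/\delta\le1/4$.

The block has coordinates $x_{\omega,k,c}$, for words $\omega$ of length less than $T$. Its feasible points are given by
$$x_{\omega,k,c}=\alpha\sum_{P:\ \text{bit }k\text{ of }P\text{ is }c}q(\omega,P).$$
These vectors are nonnegative and have squared norm at most $\alpha^2J$. So the product $\mathcal X$ of the $B$ feasible blocks has diameter at most $R$.

The first $n$ terms of the group are
$$f_i(x)=\frac L{(p+1)!}\sum_{j,k,c}S_{j,i}(k,c)\,(x_{\omega_{j-1},k,c}-\alpha\delta)_+^{p+1},$$
and the others are zero. They have the required smoothness. If $q(\omega_j)\le\delta$, the summands with index above $j$ have vanishing derivatives of orders $0,\dots,p$. So condition 1 of Lemma 5.1 holds.

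By (12), the sum over the group keeps only the $J$ coordinates with wrong bit values, each with coefficient $2b$. It is therefore convex, with minimum value zero.

*Error of the output.* If $q(\omega_T)\le\delta$, those $J$ coordinates sum to at least $\alpha(1-\delta)$. Their excesses over $\alpha\delta$ then sum to at least $\alpha/2$. By Jensen's inequality, the sum over the group is at least
$$\frac{2bL}{(p+1)!}\,J\Big(\frac\alpha{2J}\Big)^{p+1}.$$

At least $B/2$ groups receive at most $2Q/B$ calls in expectation. Apply (11) to each of them, treating the other groups as internal randomness of the method. The expected error is at least
$$c_p\,N^{-1}\sqrt\rho\,LR^{p+1}B^{-(p-1)/2}J^{-(3p+1)/2}.$$
The claim follows from $B\le N/\rho$ and $J=O((Q/N)\ln2Q)$. ∎

**Remark 2.** Take $\rho=N$ and $Q=2N$. This budget covers $N$ iterations of SHOM with batch size one. By Theorem 5.3, their error can be of order $LR^{p+1}N^{-1/2}$, up to logarithms. Hence the bound $O(LR^{p+1}/k^p)$ stated at the start of Section 5 of [10] cannot hold with a constant independent of $N$. None of our proofs uses that bound.

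### 5.4. The cost of choosing indices in advance

Call a method *oblivious* if it draws its whole sequence of indices before making any call. The sequence may depend on the data, and the query points may still be adaptive. This covers uniform minibatches of any size, fixed importance sampling, cyclic orders and reshuffling.

**Theorem 5.4.** *Let $Q\ge N$ be an integer. There exist coordinate selections of overlap at most $2$, a polytope of diameter at most $R$, and a random instance with convex terms, such that every oblivious method making $Q$ calls has expected error at least*
$$c_p\,LR^{p+1}N^{(3p-1)/2}\,Q^{-(3p+1)/2}.$$

This exceeds the guarantee (10) for the same data by a factor of order $N^{(p-1)/2}$.

*Proof.* As in [20], each link belongs to one term, called its owner. Put
$$T=1+\lceil4Q/N\rceil,\qquad \delta=\frac1{4T},\qquad \alpha=\frac R{\sqrt{2T}} .$$
The first owner is $o_1=1$. The secret $P_j=(o_{j+1},c_j)$ is uniform in $\{1,\dots,N\}\times\{1,\dots,M\}$, where $M\ge4(Q+NT)/\delta$.

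There is one coordinate for each word of length at most $T$, and feasible points have $x_\omega=\alpha q(\omega)$. The diameter is at most $R$.

A word of length $j\ge1$ specifies the owners of links $j$ and $j+1$, and only these terms select its coordinate. Term $1$ selects the empty word. Hence the overlap is at most $2$. Define
$$f_i=\frac L{2^{p+1}(p+1)!}\sum_{j\le T:\ o_j=i}(x_{\omega_{j-1}}-x_{\omega_j}-\alpha\delta)_+^{p+1}.$$
This function is convex and depends only on coordinates selected by term $i$. Its $p$th derivative is $L$-Lipschitz, because the difference operator has norm at most $2$. Again $f^*=0$.

Condition on the indices $i_1,\dots,i_Q$, and continue them by cycling through $1,\dots,N$. Let $k_j$ be the first $k>k_{j-1}$ with $i_k=o_j$. Then $k_T\le Q+NT$.

For $j\ge2$, the owner $o_j$ is uniform and independent of the earlier owners. So $k_j-k_{j-1}>N/2$ with conditional probability at least $1/2$. By comparison with a binomial variable, $k_T>N(T-1)/4\ge Q$ with probability at least $1/2$.

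Now condition also on the owners. Let $S_{j,i}=P_j$ for $i=o_j$, and let the other shares be empty. Condition 1 of Lemma 5.1 holds as before. All shares inspected strictly between $k_{j-1}$ and $k_j$ are empty, so the last part of the lemma applies with $\varepsilon_0=1/M$.

Consequently, with probability at least $3/8$, the output satisfies $q(\omega_T)\le\delta$. On this event the $T$ positive parts sum to at least $\alpha/2$. Jensen's inequality gives $Nf\ge c_pLT(\alpha/T)^{p+1}$. Since $T\le6Q/N$, the claim follows. ∎

## 6. Conclusions

For convex terms with surrogates of order $p$, the program (2) determines the dimension-free complexity of every data set, up to a power of $\log N$. Its primal solution gives the refresh rates of a near-optimal algorithm, and its dual solution gives the hard instance. For Taylor surrogates and a convex sum, the same algorithm has the optimal worst-case dependence on the overlap, up to a logarithm. For $p\ge2$ and bounded overlap, reaching this rate requires adaptive sampling.

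Two questions remain open here. The first is the complexity of each data set when the terms are convex and the errors are measured by their Lipschitz constants. By [20], it can be smaller than our formula. The second is whether unequal refresh rates can be used without loss when only the sum is convex.

## References

1. Z. Allen-Zhu, *Katyusha: the first direct acceleration of stochastic gradient methods*, Journal of Machine Learning Research, 18, 2018.
2. Y. Arjevani, O. Shamir and R. Shiff, *Oracle complexity of second-order methods for smooth convex optimization*, Mathematical Programming, 178: 327–360, 2019.
3. Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, *Optimal and adaptive Monteiro–Svaiter acceleration*, Advances in Neural Information Processing Systems, 2022.
4. N. Doikov and Yu. Nesterov, *Contracting proximal methods for smooth convex optimization*, SIAM Journal on Optimization, 30(4), 2020.
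5. S. Dong, H. Jiang, Y.T. Lee, S. Padmanabhan and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.
6. D. Kamzolov, A. Gasnikov and P. Dvurechensky, *On the optimal combination of tensor optimization methods*, arXiv:2002.01004, 2020.
7. D. Kovalev and A. Gasnikov, *The first optimal acceleration of high-order methods in smooth convex optimization*, arXiv:2205.09647, 2022.
8. D. Kovalev, K. Mishchenko and P. Richtárik, *Stochastic Newton and cubic Newton methods with simple local linear-quadratic rates*, arXiv:1912.01597, 2019.
9. D. Lin, Y. Han, H. Ye and Z. Zhang, *Stochastic distributed optimization under average second-order similarity: algorithms and analysis*, Advances in Neural Information Processing Systems, 2023.
10. D. Lupu and I. Necoara, *Convergence analysis of stochastic higher-order majorization-minimization algorithms*, arXiv:2103.07984, 2021.
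11. J. Mairal, *Incremental majorization-minimization optimization with application to large-scale machine learning*, SIAM Journal on Optimization, 25(2): 829–855, 2015.
12. R.D.C. Monteiro and B.F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM Journal on Optimization, 23(2): 1092–1125, 2013.
13. Y. Peng, Z. Tang and W. Jia, *Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness*, arXiv:2609.00045, 2026.
14. Z. Qu and P. Richtárik, *Coordinate descent with arbitrary sampling II: expected separable overapproximation*, Optimization Methods and Software, 31(5), 2016.
15. A. Shamir, *How to share a secret*, Communications of the ACM, 22(11): 612–613, 1979.
16. A. Tsedenov and D. Kovalev, *An optimal second-order algorithm for finite-sum optimization under average smoothness and convexity*, arXiv:2610.10495, 2026.
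17. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016.
18. W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, *Matching upper and lower bounds for higher-order nonconvex finite-sum optimization*, arXiv:2609.28202, 2026.
19. J. Zhang and P. Jaillet, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, arXiv:2506.15387, 2025.
20. X. Zhang, L. Chen, Z. Li and J. Zhang, *Near-optimal second-order convex finite-sum optimization under individual smoothness*, arXiv:2610.42040, 2026.
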